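# THE BEST ATTAINABLE INTERMEDIATE EFFICIENCY OF TESTS UNDER HEAVY-TAILED ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the largest intermediate (Kallenberg) efficiency, relative to the Neyman–Pearson test, which a test for uniformity can guarantee when the contaminating density lies between $C_1t^{-r}$ and $C_2t^{-r}$ near zero. It equals 1 for $r<1/2$, drops to $4C_1C_2/(C_1+C_2)^2$ at $r=1/2$, and is an explicit number in $(0,1)$ for $r>1/2$. We also determine how it depends on the regularity of the density and on the significance levels. One penalized likelihood ratio test attains all these values. For $r=1/2$ a loss is unavoidable even for decreasing densities, unless the level tends to 0 faster than every power of the contamination weight.

## 1. Introduction and testing problem

We study tests for uniformity against local alternatives which mix the uniform density with a small amount of a fixed density $f$. Tests are compared through the sample sizes they need for a given power, when both the mixing weight and the significance level tend to 0. Inglot [9] proved that the Kolmogorov–Smirnov (KS) test has positive efficiency with respect to the Neyman–Pearson (NP) test if $f$ is square integrable. He also proved that this efficiency is 0 if, near zero, $f$ lies between two multiples of $t^{-r}$ with $r\ge 1/2$. The NP test, however, uses the exact form of $f$. We ask how much of its advantage can be recovered by a test which does not know $f$.

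Our main finding is that over this class of densities one can guarantee a positive efficiency but never efficiency 1, and that the best guarantee can be computed exactly (Theorem 1). We also compute it for a scale of regularity classes and arbitrary rates of weights and levels (Theorem 2). Finally, we find when monotonicity of $f$ removes the loss (Theorem 3).

Intermediate efficiency is due to Kallenberg [15], and its pathwise variant to Inglot, Ledwina and Ćmiel [11]. Inglot and Ledwina [10] showed that data-driven Neyman tests have efficiency 1 for a large set of converging alternatives. This contrasts with fixed levels, where every test has high power in only finitely many directions (Janssen [13]). Under heavy tails, Ćmiel, Inglot and Ledwina [2] showed that a weighted KS test is infinitely more efficient than the KS test, in a weak sense. For sparse mixtures, adaptation to the detection boundary is studied in Donoho and Jin [5] and Ditzhaus and Janssen [4], and error rates of the NP test in Ligo, Moustakides and Veeravalli [17]. We know of no earlier bound below 1 on the intermediate efficiency of all tests under such alternatives.

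Several ideas used below are borrowed. The maximin efficiency criterion is that of Gastwirth [8]; see Feder and Merhav [7] for error exponents. Least favourable densities in a band, for another criterion, appear in Kassam [16]. Our test uses code-length penalties as in Barron and Cover [1]. The impossibility proofs combine Stein's argument with the second moment method (Ingster and Suslina [12]). They use rapidly switching two-valued signals, as in the capacity problem for the Poisson channel (Kabanov [14]). All proofs are given in full.

Let $X_1,X_2,\dots$ be independent with a common distribution $P$ on $(0,1)$. The null hypothesis states that $P$ is the uniform distribution $P_0$. A *path* is a pair of sequences $\theta_n\in(0,1/2]$ and $\alpha_n\in(0,1)$, both tending to 0. Put $L_n=\log(1/\alpha_n)$. For a fixed non-uniform density $f$, let $P_{n,f}$ have the density
$$1-\theta_n+\theta_nf(t),\qquad t\in(0,1).\tag{1.1}$$

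A *test* $T$ is any array of critical functions $\varphi_{N,n}(X_1,\dots,X_N)$ of level at most $\alpha_n$. It may depend on the path and on the class of densities considered. Fix $\beta\in(0,1)$. Let $N_n(T,f)\le\infty$ be the least sample size from which on the power under $P_{n,f}$ is at least $\beta$. Let $N_n(NP,f)$ be the same quantity for the most powerful test against $P_{n,f}$. Set
$$R_n(T,f)=\frac{N_n(NP,f)}{N_n(T,f)}\le1,\qquad \underline{\mathcal E}(T,f)=\liminf_{n\to\infty}R_n(T,f),\qquad \overline{\mathcal E}(T,f)=\limsup_{n\to\infty}R_n(T,f).$$
When the lower and upper efficiencies coincide, their common value is the intermediate efficiency of $T$.

We now define the test which will turn out to be optimal. Call the intervals $D_k=(2^{-k-1},2^{-k}]$, $k\ge0$, *shells*. Take integers $i,j\ge0$ and $l,m,d\ge1$. Cut each of $D_i,\dots,D_{i+l-1}$ into $m$ equal cells, closed on the right, and add the cell $(0,2^{-i-l}]$. Let $\mathcal U(i,j,l,m,d)$ consist of the functions
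$$u(t)=2^{-j}t^{-1/2}z(t)\ge-1/2,$$
where $z$ is constant on each cell, takes values in $\{-d,\dots,d\}$, and vanishes for $t>2^{-i}$. Let $\Delta_N(y)$ be the distance from $y$ to the set $\{0,\lfloor\log_2N\rfloor,\lfloor\log_2(N\log 3N)\rfloor\}$. Put
$$\Lambda_N(u)=\sum_{k=1}^N\log(1+u(X_k))-N\int_0^1u(t)\,dt,$$
$$\pi_N=(lm+1)\log(2d+1)+l+m+d+3+\Delta_N(i)+\Delta_N(2j).$$
The test $S$ rejects when
$$S_N=\sup_{i,j,l,m,d}\ \max_{u\in\mathcal U(i,j,l,m,d)}\{\Lambda_N(u)-\pi_N\}>L_n.\tag{1.2}$$
The null expectation of $e^{\Lambda_N(u)}$ is $(1+\int u)^Ne^{-N\int u}\le1$. Hence that of $e^{S_N}$ is at most
$$e^{-3}(e-1)^{-3}\Big(3\,\frac{e+1}{e-1}\Big)^2<1,$$
and $S$ has level at most $\alpha_n$ by Markov's inequality. The statistic $S_N$ depends on the data only.

Section 2 contains the results for heavy-tailed densities and Section 3 the result for square integrable ones. Section 4 gives numerical values of the constants. The proofs occupy Sections 5–8.

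We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants, and $a_n\sim b_n$ if $a_n/b_n\to1$. The letter $C$ denotes constants not depending on $n$, and $\mathrm{TV}_k(g)$ is the total variation of $g$ on $D_k$.

## 2. Heavy tailed case

Fix $r\in[1/2,1)$ and $0<C_1<C_2$. Put $p=1/r$, $\kappa=C_2/C_1$ and $\tau_n=\theta_n^{p}$. Let $\mathcal F$ be the class of densities $f$ whose *amplitude* $w(t)=t^rf(t)$ is bounded and satisfies
$$C_1\le w(t)\le C_2\quad\text{for all sufficiently small }t.\tag{2.1}$$
This is condition (2.1) of [9], with the neighbourhood of zero and the bound outside it left unspecified.

For $c\in[C_1,C_2]$ let $\xi_c$ be a random variable with values in $\{C_1,C_2\}$ and mean $c$. Elementary calculus gives
$$E^+=E^+(p,\kappa):=\min_{C_1\le c\le C_2}\frac{c^p}{\mathbb E\,\xi_c^p}=\frac{p^p}{(p-1)^{p-1}}\cdot\frac{(\kappa-1)(\kappa^p-\kappa)^{p-1}}{(\kappa^p-1)^p}<1.\tag{2.2}$$
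Denote the minimizer by $c^+\in(C_1,C_2)$. The number $1/E^+$ is the generalized Kantorovich constant (cf. Ky Fan [6]). For $r=1/2$ we have $E^+=4\kappa/(1+\kappa)^2$.

**Theorem 1.** *(i) For every path and every test $T$ there is $f\in\mathcal F$ with $\overline{\mathcal E}(T,f)\le E^+$.*

*(ii) If $\theta_{n+1}/\theta_n\to1$, then $\overline{\mathcal E}(S,f)\ge E^+$ for every $f\in\mathcal F$. Consequently,*
$$\max_T\,\min_{f\in\mathcal F}\,\overline{\mathcal E}(T,f)=E^+.$$

For the lower efficiency we can treat all paths and also take the regularity of $f$ into account. For $0\le\gamma<\infty$ let $\mathcal F_\gamma$ consist of those $f\in\mathcal F$ for which
$$\mathrm{TV}_k(w)=O(2^{k\gamma})\quad\text{as }k\to\infty,\tag{2.3}$$
and let $\mathcal F_\infty=\mathcal F$. The class $\mathcal F_0$ contains the class $\mathcal F^\downarrow$ of nonincreasing members of $\mathcal F$. The class $\mathcal F_\gamma$ allows oscillations like those of $\sin(t^{-\gamma})$.

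Two more constants are needed. Put
$$h(x)=(1+x)\log(1+x)-x,\qquad \hat h(x,c)=\mathbb E\,h(\xi_cx).$$
For $r>1/2$ let $E^-$ be the zero of the function
$$\Phi(E)=\int_0^\infty\min_{C_1\le c\le C_2}\big[h(cx)-E\,\hat h(x,c)\big]\,x^{-p-1}dx.\tag{2.4}$$
This is the parametric form of a ratio minimization (Dinkelbach [3]). The function $\Phi$ is finite, continuous and strictly decreasing, and $\Phi(0)>0>\Phi(1)$. So $E^-\in(0,1)$ is well defined. By scaling, it depends only on $r$ and $\kappa$.

For $r=1/2$ and $y\in[0,1]$ let $E_y$ be the unique positive root of
$$(1-y)\,E\,\Big(\frac{(1+\kappa)^2}{4}E-\kappa\Big)=y\,(1-E).\tag{2.5}$$
It increases continuously from $E_0=4\kappa/(1+\kappa)^2$ to $E_1=1$.

The path enters through one number $\lambda\in[0,1]$, defined as follows.

| case | $\lambda$ |
|---|---|
| $r>1/2$, $\gamma<\infty$ | $1$ if $L_n\tau_n^\gamma\to\infty$, and $0$ otherwise |
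| $r=1/2$, $\gamma=0$ | $1$ if $L_n/\log(1/\tau_n)\to\infty$, and $0$ otherwise |
| $r=1/2$, $0<\gamma<\infty$ | $\min\{1,\ \liminf_n \log L_n/(\gamma\log(1/\tau_n))\}$ |
| $\gamma=\infty$ | $0$ |

**Theorem 2.** *For every path and every $\gamma\in[0,\infty]$,*
$$\sup_T\inf_{f\in\mathcal F_\gamma}\underline{\mathcal E}(T,f)=\inf_{f\in\mathcal F_\gamma}\underline{\mathcal E}(S,f)=\begin{cases}E_\lambda,& r=1/2,\\ E^-,& r>1/2,\ \lambda=0,\\ 1,& r>1/2,\ \lambda=1.\end{cases}\tag{2.6}$$
*Moreover, $4\kappa/(1+\kappa)^2\le E^-<E^+$ for $r>1/2$.*

In particular, for $r>1/2$ the test $S$ has efficiency 1 on $\mathcal F^\downarrow$ along every path. At $r=1/2$ monotonicity is not enough.

**Theorem 3.** *Let $r=1/2$ and $\ell=\liminf_n\log\alpha_n/\log\theta_n$.*

*(i) If $\ell=\infty$, then $S$ has efficiency 1 for every $f\in\mathcal F^\downarrow$.*

*(ii) If $\ell<\infty$, then $\sup_T\inf_{f\in\mathcal F^\downarrow}\underline{\mathcal E}(T,f)<1$.*

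*(iii) If $\ell=0$, then this supremum equals $4\kappa/(1+\kappa)^2$ and is attained by $S$. The same holds if only regularly varying members of $\mathcal F^\downarrow$ are admitted.*

**Remark 1.** The number $\lambda$ is the share of the information which lies in a region where the data reveal the amplitude. For $r>1/2$ all information comes from $t\asymp\tau_n$, so this share is 0 or 1. For $r=1/2$ the information is spread evenly over $\log t\in(\log\tau_n,0)$, and intermediate shares occur.

**Remark 2.** In [9] the index $n$ is the sample size of the NP test, and $\alpha_n$ is chosen to keep its power away from 0 and 1. Proposition 1 below shows that then $N_n(NP,f)\sim n$. For $r=1/2$ it also gives $L_n\asymp n\theta_n^2\log(1/\theta_n)$. Thus $\ell=\infty$ means exactly that $n\theta_n^2\to\infty$.

**Remark 3.** The upper bounds apply to tests which know $r$, $C_1$, $C_2$, $\gamma$ and $\theta_n$, whereas $S$ uses none of them. Since $E^+\to0$ as $\kappa\to\infty$, no test has efficiency bounded away from 0 over all densities of order $t^{-r}$. We have not determined the exact value in Theorem 3 for $0<\ell<\infty$.

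## 3. Square integrable case

Here the same test loses nothing, with no condition on the smoothness of $f$ or on the path.

**Theorem 4.** *If $f\in L_2(0,1)$, then $R_n(S,f)\to1$ for every path.*

**Example.** Let (2.1) hold with $C_2=4C_1$, and let $r$ run over $(0,1)$ and $\theta_{n+1}/\theta_n\to1$. The best guaranteed upper efficiency is 1 for all $r<1/2$. It falls to $0.64$ at $r=1/2$ and tends to 1 again as $r\to1$.

## 4. Numerical results

The values below come from (2.2) and (2.5). The penalty in (1.2) was chosen to keep the proofs simple, and we make no claim about small samples.

*Table 1. The constant $E^+$.*

| $r$ | $\kappa=2$ | $\kappa=4$ | $\kappa=9$ | $\kappa=100$ |
|---|---|---|---|---|
| 1/2 | 0.889 | 0.640 | 0.360 | 0.039 |
| 2/3 | 0.956 | 0.842 | 0.665 | 0.244 |
| 4/5 | 0.982 | 0.930 | 0.840 | 0.534 |

*Table 2. The constant $E_\lambda$ for $r=1/2$ and $\kappa=4$.*

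| $\lambda$ | 0 | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| $E_\lambda$ | 0.640 | 0.667 | 0.706 | 0.777 | 0.865 | 1 |

For instance, in the setting of Remark 2 with $\theta_n=n^{-1/3}$ and $\gamma=1$, we have $\lambda=1/2$.

## 5. Proof of Theorem 1

We first state two lemmas and two propositions, which are proved in Section 6. Put
$$x_n(t)=\theta_nt^{-r}=(\tau_n/t)^r,\qquad s_n=\begin{cases}\tau_n,&r>1/2,\\ \tau_n\log(1/\tau_n),&r=1/2,\end{cases}$$
$$\omega(x)=(1+x)\log^2(1+x),\qquad d\mu_n=s_n^{-1}\omega(x_n(t))\,dt\quad\text{on }(0,1).$$
Note that $\theta_n^2=o(s_n)$. For $x>-1$ we have $h(x)\le x^2$ and $\omega(x)\le x^2$. For $x\ge0$ we have $\omega(x)\ge x^2/(1+x)$. The function $y\mapsto h(\sqrt y)$ is increasing and concave and vanishes at 0, so
$$h(x)\le h(cx)\le c^2h(x),\qquad x\ge0,\ c\ge1.\tag{5.1}$$

**Lemma 1.** *(a) $\mu_n(0,1)\asymp1$, and $\mu_n(\delta,1)\to0$ for every $\delta>0$. On each shell the density of $\mu_n$ varies by a factor of at most 8.*

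*(b) $\sup_n\mu_n(0,\tau_n/A)\to0$ as $A\to\infty$. For $r>1/2$ also $\sup_n\mu_n\{t>A\tau_n\}\to0$.*

*(c) For $r=1/2$ we have $d\mu_n\le dt/(t\log(1/\tau_n))$, $\mu_n(0,\tau_n)\to0$, and $\mu_n(\tau_n^y,1)\to y$ for $y\in[0,1]$.*

Define
$$G(u,v)=(1+u)\log(1+v)-v=h(v)+(u-v)h'(v).$$
For functions $u,v$ on $(0,1)$ put $\Gamma(u,v)=\int G(u,v)\,dt$ and $H(u)=\Gamma(u,u)=\int h(u)\,dt$. If the observations have density $1+u$, then
$$\Lambda_N(v)\text{ has mean }N\Gamma(u,v)\text{ and variance at most }N\int(1+u)\log^2(1+v)\,dt.\tag{5.2}$$
Call a sequence of functions $u_n$ *admissible* if $u_n\ge-1/2$ and $|u_n|\le Cx_n$. Write $u_n\simeq v_n$ if $\mu_n\{|u_n-v_n|>\varepsilon x_n\}\to0$ for every $\varepsilon>0$.

**Lemma 2.** *Let $u_n,v_n,u_n',v_n'$ be admissible.*

*(a) $|G(u_n,v_n)|+(1+u_n)\log^2(1+v_n)\le C\omega(x_n)$.*

*(b) If $u_n\simeq u_n'$ and $v_n\simeq v_n'$, then $\Gamma(u_n,v_n)-\Gamma(u_n',v_n')=o(s_n)$.*

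*(c) If $r=1/2$ and the functions $g_n,\tilde g_n\ge0$ are uniformly bounded, then*
$$\Gamma(g_nx_n,\tilde g_nx_n)=\frac{s_n}2\int(2g_n\tilde g_n-\tilde g_n^2)\,d\mu_n+o(s_n).$$

*(d) $H(cx_n)\sim c^pH(x_n)\asymp s_n$ for every constant $c>0$.*

Let $f\in\mathcal F$. The sequence $\theta_n(f-1)$ is admissible, and $\theta_n(f-1)\simeq wx_n$ by Lemma 1(a). This remains true if $w$ is replaced by $C_1$ on finitely many shells. From now on $w$ denotes the amplitude modified in this way, so that $C_1\le w\le C_2$ everywhere and, for $f\in\mathcal F_\gamma$, the bound (2.3) holds for all $k\ge0$. By Lemma 2, the Kullback–Leibler information of (1.1) satisfies
$$K_n(f):=H(\theta_n(f-1))=H(wx_n)+o(s_n)\asymp s_n.\tag{5.3}$$

Conversely, fix $t_0=2^{-k_0}\le1/4$ with $C_2t_0^{1-r}\le1-r$ and $C_1t_0^{-r}\ge2$. For a measurable $w:(0,1)\to[C_1,C_2]$, let $f_w$ be the density which equals $w(t)t^{-r}$ on $(0,t_0]$ and is constant on $(t_0,1)$. This constant lies in $[0,2]$. Then $f_w\in\mathcal F$, and $\theta_n(f_w-1)\simeq wx_n$ even if $w$ depends on $n$.

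**Proposition 1.** *Let $1+u_n$ be densities with $0<H(u_n)\to0$ and $\int\omega(u_n)\,dt=O(H(u_n))$, and let $0<\varepsilon<1$. The maximal power against $1+u_n$ at level $\alpha_n$ tends to 0 for sample sizes $N\le(1-\varepsilon)L_n/H(u_n)$, and to 1 for $N\ge(1+\varepsilon)L_n/H(u_n)$. In particular, $N_n(NP,f)\sim L_n/K_n(f)$ for $f\in\mathcal F$.*

**Proposition 2.** *Let $f\in\mathcal F$, and let $g_n\ge0$ be uniformly bounded functions with $\Gamma_n:=\Gamma(wx_n,g_nx_n)\asymp s_n$ for large $n$. Assume the following.*

- *If $r>1/2$: for every $A>1$, the maximum of $\mathrm{TV}_k(g_n)$ over the shells meeting $[\tau_n/A,A\tau_n]$ is $o(L_n)$.*
- *If $r=1/2$: there are integers $l_n,V_n\ge1$ with $l_nV_n=o(L_n)$ such that $g_n$ is constant on $(0,2^{-l_n}]$ and $\mathrm{TV}_k(g_n)\le V_n$ for $k<l_n$.*

*Then $R_n(S,f)\ge\Gamma_n/H(wx_n)-o(1)$.*

**Proof of Theorem 1(i).** For $k\ge k_0$ put $N_{n,k}=\lfloor(1-1/k)L_n/H(c^+x_n)\rfloor$. Let $\mathcal W_k$ be the set of measurable $w:(0,1)\to[C_1,C_2]$ which equal $c^+$ on $(0,2^{-k-1}]$.

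For fixed $k$ and any sequence $w^{(n)}\in\mathcal W_k$, Lemmas 1 and 2 give $K_n(f_{w^{(n)}})\sim H(c^+x_n)$. Proposition 1 applies to every such sequence. Hence there is $n_k$ such that
$$\varphi_{N_{n,k},n}\text{ has power less than }\beta/2\text{ under }P_{n,f_w}\quad\text{for all }n\ge n_k,\ w\in\mathcal W_k.\tag{5.4}$$
Take the $n_k$ strictly increasing, and put $N_n'=N_{n,k}$ for $n_k\le n<n_{k+1}$.

Start from $w_{k_0-1}\equiv c^+$. We obtain $w_k\in\mathcal W_k$ by changing $w_{k-1}$ on $D_k$ only. Cut $D_k$ into $m$ equal cells. On each cell $I$ let $w_k$ equal $C_2$ on a left part and $C_1$ on the rest, with the parts chosen so that $\int_I(w_k-c^+)t^{-r}dt=0$.

The difference $\delta_m=f_{w_k}-f_{w_{k-1}}$ is bounded uniformly in $m$, vanishes off $D_k$, and has integral 0 over each cell. So $\int\psi\,\delta_m\to0$ as $m\to\infty$ for every integrable $\psi$. The change in the power of a fixed critical function is a finite sum of integrals
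$$\int\Psi(t_1,\dots,t_q)\,\delta_m(t_1)\cdots\delta_m(t_q)\,dt_1\cdots dt_q,\qquad q\ge1,$$
with $\Psi$ bounded and independent of $m$. These integrals tend to 0, because linear combinations of product functions are dense in $L_1$. We may therefore fix $m\ge k$ so that the power of $\varphi_{N_n',n}$ changes by less than $\beta2^{-k}$ for each $n$ with $n_{k_0}\le n<n_k$.

Let $w=\lim_kw_k$ and $f=f_w$. Then $f_{w_k}\to f$ in $L_1$. For $n_k\le n<n_{k+1}$, by (5.4), the power of $\varphi_{N_n',n}$ under $P_{n,f}$ is at most $\beta/2+\sum_{j>k}\beta2^{-j}<\beta$. Hence
$$N_n(T,f)>N_n'\sim L_n/H(c^+x_n).\tag{5.5}$$

On a cell of $D_k$ the proportion of length where $w=C_2$ is $\mathbb P(\xi_{c^+}=C_2)+O(1/k)$. By (5.1), $h(C_1x_n)$ and $h(C_2x_n)$ vary on this cell by a factor $1+O(1/k)$, uniformly in $n$. Finitely many shells contribute only $o(s_n)$ to $H(wx_n)$. So Lemma 2(d) gives
$$H(wx_n)\sim\mathbb E\,H(\xi_{c^+}x_n)\sim H(c^+x_n)/E^+.$$
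Now (5.3), (5.5) and Proposition 1 yield $\overline{\mathcal E}(T,f)\le E^+$. $\square$

**Proof of Theorem 1(ii).** First let $r=1/2$. For any $E$ and $c=E(C_1+C_2)/2$,
$$2wc-c^2-Ew^2=EC_1C_2-c^2+E(w-C_1)(C_2-w).\tag{5.6}$$
For $E=E^+$ we have $c^2=EC_1C_2$, so the right side is nonnegative. Lemma 2(c) and Proposition 2 with $g_n\equiv c$ give, on every path,
$$\underline{\mathcal E}(S,f)\ge4\kappa/(1+\kappa)^2,\qquad f\in\mathcal F.\tag{5.7}$$

Now let $r>1/2$ and put $F(t)=w(t)t^{-r}$. Fix $m$, cut every shell into $m$ equal cells, and let $\bar F$ be the function of cell averages of $F$. Since $G$ is affine in its first argument, $\Gamma(\theta F,\theta\bar F)=H(\theta\bar F)$. The function $g=t^r\bar F$ lies between $C_1/2$ and $2C_2$, and $\sup_k\mathrm{TV}_k(g)<\infty$. Proposition 2 gives
$$\overline{\mathcal E}(S,f)\ge\limsup_nH(\theta_n\bar F)/H(\theta_nF).$$

Take any $\rho$ larger than this upper limit. Every small $\theta$ lies in some interval $[\theta_{n+1},\theta_n)$ with $n$ large. So (5.1) and $\theta_{n+1}/\theta_n\to1$ give $\theta^*>0$ such that
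$$H(\theta\bar F)\le\rho H(\theta F),\qquad0<\theta\le\theta^*.\tag{5.8}$$
For $1<q<p$, Fubini's theorem gives
$$\int_0^\infty H(\theta F)\,\theta^{-q-1}d\theta=h_q\int_0^1F^qdt,\qquad h_q=\int_0^\infty h(x)x^{-q-1}dx\ge\int_0^1h(x)x^{-2}dx>0,$$
and likewise for $\bar F$. Fix $q_0\in(1,p)$. Since $h(x)\le Cx^{q_0}$ for $x\ge0$, we have $H(\theta\bar F)\le C\theta^{q_0}$. Hence the integral over $\theta>\theta^*$ stays bounded as $q\uparrow p$, and (5.8) implies
$$\int\bar F^qdt\le\rho\int F^qdt+O(1),\qquad q\uparrow p.$$

On each cell the ratio of any two values of $F$ is at most $\kappa_m=\kappa(1+1/m)$. The function $y^q$ lies below its chords, so (2.2), applied cell by cell, gives $\int\bar F^q\ge E^+(q,\kappa_m)\int F^q$. Since $\int F^q\to\infty$ as $q\uparrow p$, we get $\rho\ge E^+(p,\kappa_m)$. Letting $m\to\infty$ ends the proof. $\square$

## 6. Proofs of Propositions 1 and 2

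### 6.1. Auxiliary lemmas

**Proof of Lemma 1.** The substitution $t=\tau_ny$ turns $d\mu_n$ into $(\tau_n/s_n)\,\omega(y^{-r})\,dy$ on $(0,1/\tau_n)$. The function $\omega(y^{-r})$ is integrable at 0 because $r<1$. It is at most $y^{-2r}$, and is equivalent to $y^{-2r}$ as $y\to\infty$. These facts give all assertions except the one on shells, which follows from $\omega(2x)\le8\omega(x)$ for $x\ge0$. $\square$

**Proof of Lemma 2.** (a) Where $x_n\le1$, both terms are $O(x_n^2)$ by Taylor's formula, and $\omega(x_n)\ge x_n^2/2$. Where $x_n>1$, use $|\log(1+v_n)|\le C\log(1+x_n)$.

(b) The partial derivatives of $G$ are $\log(1+v)$ and $(u-v)/(1+v)$. On the segment joining $(u_n,v_n)$ and $(u_n',v_n')$ both are $O(x_n)$. Consider the points where $t\ge\tau_n/A$ and $|u_n-u_n'|+|v_n-v_n'|\le\varepsilon x_n$. There the two integrands differ by at most $C\varepsilon x_n^2\le C\varepsilon(1+A^r)\omega(x_n)$. By (a), the other points contribute at most $Cs_n[\mu_n(0,\tau_n/A)+o(1)]$. Let $n\to\infty$, then $\varepsilon\to0$, then $A\to\infty$.

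(c) As $x\to0$, $G(gx,\tilde gx)/\omega(x)\to g\tilde g-\tilde g^2/2$ uniformly for bounded $g,\tilde g$. The ratio is bounded by (a). Moreover, $\mu_n\{x_n>\varepsilon\}\to0$ by Lemma 1(c).

(d) For $r=1/2$ use (c). For $r>1/2$ use the change of variables
$$\int_0^1\Psi(x_n(t))\,dt=p\,\tau_n\int_{\theta_n}^\infty\Psi(x)\,x^{-p-1}dx.\tag{6.1}$$
$\square$

### 6.2. Proof of Proposition 1

The maximal power is nondecreasing in $N$, so it suffices to take $N\sim(1\mp\varepsilon)L_n/H(u_n)$. The log-likelihood ratio is $\Lambda_N(u_n)$. By (5.2) and Chebyshev's inequality, $\Lambda_N(u_n)/L_n\to1\mp\varepsilon$ in probability under the alternative.

In the first case the power of any test of level $\alpha_n$ is at most
$$P\big(\Lambda_N(u_n)>(1-\varepsilon/2)L_n\big)+\alpha_ne^{(1-\varepsilon/2)L_n}\to0.$$
In the second case the critical region $\{\Lambda_N(u_n)>L_n\}$ has level at most $\alpha_n$ and power tending to 1. For $f\in\mathcal F$ the assumptions hold by Lemma 2(a) and (5.3). $\square$

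### 6.3. Proof of Proposition 2

We approximate $g_nx_n$ by functions from the sets $\mathcal U$. Fix an integer $a\ge1$, and write $\sigma(t)=2^jt^{1/2}x_n(t)$.

For $r>1/2$ let $\tau_n\in D_{k_n}$ and take
$$i=k_n-a,\qquad l=2a+1,\qquad j=\lceil k_n/2\rceil+2a,\qquad m=\Big\lceil a\Big(1+\max_{|k-k_n|\le a}\mathrm{TV}_k(g_n)\Big)\Big\rceil.$$
On these $l$ shells, $2^{a-1}\le\sigma\le2^{3a+1}$. On each of the $lm$ cells $I$, with right endpoint $t_I$, put $z=\lfloor g_n(t_I)\sigma(t_I)\rfloor$. Put $z=0$ elsewhere.

For $r=1/2$ take $i=0$, $l=l_n$ and $m=aV_n$. Choose $j$ so that the constant $\sigma=2^j\theta_n$ lies in $[a,2a)$. Define $z$ by the same formula on all $lm+1$ cells.

In both cases $v_n=2^{-j}t^{-1/2}z=x_nz/\sigma$ belongs to $\mathcal U(i,j,l,m,d)$, with $d$ depending on $a$ but not on $n$. Also $0\le v_n\le Cx_n$ with $C$ independent of $a$. On each cell where the formula was used,
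$$|v_n/x_n-g_n|\le\operatorname{osc}_Ig_n+C/a.$$
By Lemma 1(a),
$$\sum_{I\subset D_k}\mu_n(I)\operatorname{osc}_Ig_n\le8\mu_n(D_k)\,\mathrm{TV}_k(g_n)/m\le8\mu_n(D_k)/a.$$
Together with Lemma 1(b), this bounds $\int|v_n/x_n-g_n|\,d\mu_n$ by a quantity which depends only on $a$ and tends to 0 as $a\to\infty$.

For fixed $a$, the assumptions make $(lm+1)\log(2d+1)+l+m+d$ of order $o(L_n)$. Let $a=a_n\to\infty$ so slowly that this remains true, that $a_n=o(L_n)$, and that $i\ge0$. Then $v_n$ is admissible and $v_n\simeq g_nx_n$.

Now take any sequence of sample sizes $N\ge(1+\varepsilon)L_n/\Gamma_n$, and put $y=Ns_n\ge L_n/C$. We claim that
$$\Delta_N(i)+\Delta_N(2j)=O(\log y+a_n).$$
For $r>1/2$, both $i$ and $2j$ equal $\log_2(N/y)+O(a_n)$. For $r=1/2$, we have $i=0$ and $2j=\log_2(1/\tau_n)+O(a_n)$. In that case, since $\log N=\log y+\log(1/s_n)$, for large $n$
$$\frac y2\le\tau_nN\log3N=y\,\frac{\log3N}{\log(1/\tau_n)}\le y\,(2+\log y).$$
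This proves the claim, and so $\pi_N=o(y)$.

By (5.2) and Lemma 2, under $P_{n,f}$ the statistic $\Lambda_N(v_n)$ has mean $N\Gamma_n+o(y)$ and variance $O(y)$. Thus $S_N\ge N\Gamma_n(1+o_P(1))$, and the power tends to 1. The sequence of sample sizes was arbitrary, so $N_n(S,f)\le(1+\varepsilon)L_n/\Gamma_n+1$ for large $n$. Proposition 1 and (5.3) finish the proof. $\square$

## 7. Proofs of Theorems 2 and 3

The upper bounds come from the following result, proved in Section 8. Let $I$ run over a countable family of disjoint subintervals of $(0,t_0]$. Consider a random amplitude
$$w=\bar w+\sum_I\eta_I\psi_I,$$
all of whose realizations take values in $[C_1,C_2]$. Here $\bar w$ and $\psi_I$ are deterministic, $0\le\psi_I\le\mathbf 1_I$, and the $\eta_I$ are independent and centred with $|\eta_I|\le\eta$. Put $b_{n,I}=\eta^2L_n\mu_n(I)$ and
$$\delta=\limsup_n\frac1{L_n}\sum_I\min\{b_{n,I},b_{n,I}^2\},\qquad\rho=\limsup_n\frac{H(\bar wx_n)}{\mathbb E\,H(wx_n)}.$$

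**Proposition 3.** *There is a constant $B$, depending only on $r,C_1,C_2$, with the following property. If $\sup_I\mu_n(I)\to0$ and $B\delta<1$, then for every test $T$*
$$\inf_w\underline{\mathcal E}(T,f_w)\le\frac{\rho}{1-B\delta},$$
*where the infimum is over the realizations of $w$.*

Passing to a subsequence of the path can only increase $\underline{\mathcal E}$. So in proving upper bounds we may do this freely, and we keep the index $n$.

### 7.1. Proof of Theorem 2 for $r>1/2$

If $\lambda=1$, apply Proposition 2 with $g_n=w$. The relevant variations are $O(\tau_n^{-\gamma})=o(L_n)$, so the efficiency of $S$ is 1.

Let $\lambda=0$, and let $c^-(x)$ be the minimizer in (2.4) for $E=E^-$. The minimized function is strictly convex in $c$. Hence $c^-(x)$ is the point of $[C_1,C_2]$ nearest to
$$\frac1x\Big[\exp\Big(E^-\,\frac{h(C_2x)-h(C_1x)}{(C_2-C_1)x}\Big)-1\Big].$$
In particular $c^-$ is locally Lipschitz on $(0,\infty)$. Put $g_n=c^-(x_n)$. By (6.1) and $\Phi(E^-)=0$,
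$$H(g_nx_n)-E^-\int\hat h(x_n,g_n)\,dt=o(s_n).\tag{7.1}$$

*Lower bound.* The function $\hat h(x,\cdot)$ is affine. So the first order condition for the minimum says that, for every $c\in[C_1,C_2]$,
$$(c-c^-)\,x\,h'(c^-x)\ge E^-\big[\hat h(x,c)-\hat h(x,c^-)\big].$$
Add $h(c^-x)$ to both sides and use $\hat h(x,c)\ge h(cx)$. This gives
$$G(cx,c^-x)\ge E^-h(cx)+h(c^-x)-E^-\hat h(x,c^-).$$
Insert $x=x_n(t)$ and $c=w(t)$, and integrate. By (7.1), $\Gamma(wx_n,g_nx_n)\ge E^-H(wx_n)-o(s_n)$. The variations of $g_n$ appearing in Proposition 2 are $O(1)$. Hence $\underline{\mathcal E}(S,f)\ge E^-$ for every $f\in\mathcal F$.

*Upper bound.* If $\gamma<\infty$, pass to a subsequence with $L_n\le C\tau_n^{-\gamma}$. Let $\tau_n\in D_{k_n}$. Thin the path so that the *windows* $J_n=\bigcup_{|k-k_n|\le n}D_k$ are disjoint and lie in $(0,t_0]$. Fix $M\ge1$, and cut each shell $D_k\subset J_n$ into
$$m_k=\lceil M2^{k\gamma}\rceil\ \ (\text{if }\gamma<\infty),\qquad m_k=\lceil ML_n\rceil\ \ (\text{if }\gamma=\infty)\tag{7.2}$$
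equal cells. On a cell $I\subset J_n$ with right endpoint $t_I$, let $w$ be constant and distributed as $\xi_c$ with $c=g_n(t_I)$, independently for different cells. Put $w=C_1$ outside the windows. Then $f_w\in\mathcal F_\gamma$ for every realization, and we may take $\eta=C_2-C_1$.

Fix $A>1$. For large $n$, the shells meeting $[\tau_n/A,A\tau_n]$ lie in $J_n$ and have $m_k\ge ML_n/C_A$. By Lemma 1(a), their cells satisfy $\mu_n(I)\le C_A'/(ML_n)$. The constants $C_A,C_A'$ do not depend on $M$. By Lemma 1(b), everything outside these shells has $\mu_n$-measure at most $\varepsilon(A)$, where $\varepsilon(A)\to0$ as $A\to\infty$. Therefore
$$\sup_I\mu_n(I)\to0,\qquad\delta\le C\big(C_A'/M+\varepsilon(A)\big).$$
By the continuity of $c^-$ we also have $\bar wx_n\simeq g_nx_n$.

Further, $\mathbb E\,H(wx_n)=\int\hat h(x_n,\bar w)\,dt$, and $\hat h(x,\cdot)$ has slope $O(\omega(x))$. So Lemma 2(b) and (7.1) give $\rho=E^-$. Taking first $A$ and then $M$ large makes $\delta$ arbitrarily small. Proposition 3 now gives the upper bound in (2.6).

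*Comparison of the constants.* By the concavity of $h(\sqrt y)$, by (5.1), and by (2.2) with exponent 2,
$$\hat h(x,c)\le h\Big(x\sqrt{\mathbb E\,\xi_c^2}\Big)\le\frac{\mathbb E\,\xi_c^2}{c^2}\,h(cx)\le\frac{(1+\kappa)^2}{4\kappa}\,h(cx).$$
Hence $\Phi(4\kappa/(1+\kappa)^2)\ge0$.

On the other hand, $\int_0^\infty[h(c^+x)-E^+\hat h(x,c^+)]x^{-p-1}dx=0$ by scaling. The derivative of $h(cx)-E^+\hat h(x,c)$ in $c$ is at least $x[\log(1+C_1x)-E^+\log(1+C_2x)]$, which is positive for large $x$. For such $x$ the point $c^+$ is not the minimizer. Thus $\Phi(E^+)<0$, and $E^-<E^+$. $\square$

### 7.2. Proof of Theorem 2 for $r=1/2$

For $y\in[0,1]$ put $c_y=E_y(C_1+C_2)/2\in[C_1,C_2]$. Equation (2.5) can be written as
$$y(1-E_y)C_1^2+(1-y)(E_yC_1C_2-c_y^2)=0.\tag{7.3}$$

*Lower bound.* For $\lambda=0$ this is (5.7). Otherwise take $y\in(0,\lambda)$ and $l_n=\lceil y\log_2(1/\tau_n)\rceil$. Let $g_n=c_y$ on $(0,2^{-l_n}]$ and $g_n=w$ elsewhere. We may take $V_n=O(\tau_n^{-\gamma y})$, and then $l_nV_n=o(L_n)$ by the definition of $\lambda$.

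By Lemmas 1(c) and 2(c) and by (5.6), the quantity
$$\frac2{s_n}\big[\Gamma(wx_n,g_nx_n)-E_yH(wx_n)\big]$$
is at least the left side of (7.3), up to $o(1)$. Proposition 2 gives $\underline{\mathcal E}(S,f)\ge E_y$. Let $y\uparrow\lambda$.

*Upper bound.* We may assume $\lambda<1$. Take $y\in(\lambda,1)$. Pass to a subsequence on which $L_n\le C\log(1/\tau_n)$ if $\gamma=0$, and $L_n\le\tau_n^{-\gamma y}$ if $0<\gamma<\infty$. Thin it further so that $\tau_1^y\le t_0$, $\tau_{n+1}^y<\tau_n$ and $\mu_{n+1}(\tau_n,1)\to0$. Let $J_n$ be the union of the shells contained in $(\tau_n,\tau_n^y]$. These windows are disjoint, and by Lemma 1(c)
$$\mu_n(J_n)\to1-y,\qquad\mu_n\Big(\bigcup_{n'\ne n}J_{n'}\Big)\to0.\tag{7.4}$$

Cut the shells of the windows as in (7.2). Let the values of $w$ on the cells be independent copies of $\xi_{c_y}$, and put $w=C_1$ elsewhere. Then $f_w\in\mathcal F_\gamma$. For a cell $I\subset D_k\subset J_n$, Lemma 1 gives
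$$\mu_n(I)\le\frac{8}{m_k\log(1/\tau_n)}\le\frac{C}{ML_n}.$$
With (7.4) this yields $\sup_I\mu_n(I)\to0$ and $\delta\le C/M$. By Lemma 2(c) and (7.3),
$$\rho=\frac{yC_1^2+(1-y)c_y^2}{yC_1^2+(1-y)\big((C_1+C_2)c_y-C_1C_2\big)}=E_y.\tag{7.5}$$
Apply Proposition 3, then let $M\to\infty$ and $y\downarrow\lambda$. $\square$

### 7.3. Proof of Theorem 3

Part (i) follows from Theorem 2, because $\mathcal F^\downarrow\subset\mathcal F_0$.

For the other parts, note that $f_w$ is nonincreasing whenever $w$ is locally Lipschitz with $|tw'(t)|\le C_1/2$ almost everywhere. At the point $t_0$ this uses $C_1t_0^{-r}\ge2$. For an interval $I=(t',t'']$ put $d_I(t)=\min\{\log(t/t'),\log(t''/t)\}$ on $I$, and $d_I=0$ off $I$.

(ii) Pass to a subsequence with $L_n\le C\log(1/\tau_n)$. Let $I$ run over the shells in $(0,t_0]$. Take $\psi_I=d_I$, $\bar w\equiv(C_1+C_2)/2$, and $\eta_I=\pm\eta$ with equal probabilities. For small $\eta$ every $f_w$ belongs to $\mathcal F^\downarrow$.

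Lemma 1(c) gives $\mu_n(I)\le C/L_n$, so $\delta\le C\eta^4$. By Lemma 1(a), $\liminf_n\int\sum_I\psi_I^2\,d\mu_n>0$. So Lemma 2(c) gives $\rho\le1/(1+c'\eta^2)$, with $c'>0$ independent of $\eta$. For small $\eta$ the bound in Proposition 3 is less than 1, and it does not depend on $T$.

(iii) The lower bound is (5.7). For the upper bound pass to a subsequence with $L_n=o(\log(1/\tau_n))$. Fix $y\in(0,1)$ and construct the windows $J_n$ as in Section 7.2. Choose integers $q_n\to\infty$ with $q_nL_n=o(\log(1/\tau_n))$.

Divide $J_n$ into blocks $I$ of $q_n$ consecutive shells, discarding an incomplete block. On a block put
$$w=C_1+(\xi^I-C_1)\psi_I,\qquad\psi_I=\min\{1,q_n^{-1/2}d_I\},$$
where the $\xi^I$ are independent copies of $\xi_{c_y}$. Put $w=C_1$ elsewhere. Then $w$ is locally Lipschitz, and $|tw'(t)|\le C_2q_n^{-1/2}$ almost everywhere on $J_n$. After dropping finitely many windows, every $f_w$ is nonincreasing and regularly varying at 0.

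By Lemma 1(c), $\max_{I\subset J_n}b_{n,I}\to0$. With (7.4) this gives $\sup_I\mu_n(I)\to0$ and $\delta=0$. The same lemma shows that the part of $J_n$ where $\sum_I\psi_I<1$ has $\mu_n$-measure $o(1)$. Hence (7.5) still holds. Apply Proposition 3 and let $y\downarrow0$. $\square$

## 8. Proofs of Proposition 3 and Theorem 4

**Proof of Proposition 3.** Put $u_n=\theta_n(f_w-1)$, $\bar u_n=\theta_n(f_{\bar w}-1)$ and $\bar K_n=H(\bar u_n)\sim H(\bar wx_n)$.

By Lemma 2(a), each of $H(wx_n)$ and $\Gamma(wx_n,\bar wx_n)$ is a constant plus a sum of independent terms bounded by $Cs_n\mu_n(I)$. Their variances are therefore $o(s_n^2)$. The second variable has mean $H(\bar wx_n)$. Lemma 2(b) applies to arbitrary sequences of realizations, so it holds uniformly in $w$. Thus
$$K_n(f_w)=\mathbb E\,H(wx_n)+o_{\mathbb P}(s_n),\qquad\Gamma(u_n,\bar u_n)=\bar K_n+o_{\mathbb P}(s_n).\tag{8.1}$$

Let $0<\varepsilon'<\varepsilon<1$ and $N=\lfloor(1-\varepsilon)L_n/\bar K_n\rfloor$. Define
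$$Q_n=\mathbb E\,P_{n,f_w}^N,\qquad\bar P_n=P_{n,f_{\bar w}}^N,\qquad\Omega_n=\{\Lambda_N(\bar u_n)\le(1-\varepsilon')L_n\}.$$
By (5.2), Lemma 2(a), (8.1) and Chebyshev's inequality, $Q_n(\Omega_n)\to1$. Since $\Lambda_N(\bar u_n)=\log(d\bar P_n/dP_0^N)$,
$$\int_{\Omega_n}\varphi_{N,n}\,d\bar P_n\le\alpha_ne^{(1-\varepsilon')L_n}=e^{-\varepsilon'L_n}.\tag{8.2}$$

Let primes refer to an independent copy of $w$. Then
$$\int\Big(\frac{dQ_n}{d\bar P_n}\Big)^2d\bar P_n=\mathbb E\Big(1+\int_0^1\frac{(u_n-\bar u_n)(u_n'-\bar u_n)}{1+\bar u_n}\,dt\Big)^N\le e^{8N\theta_n^2}\prod_I\mathbb E\,e^{Y_I},$$
where
$$Y_I=N\eta_I\eta_I'\int_I\frac{x_n^2\psi_I^2}{1+\bar u_n}\,dt.$$
Here the expression raised to the power $N$ is nonnegative, being $\int(1+u_n)(1+u_n')/(1+\bar u_n)$. The factor $e^{8N\theta_n^2}=e^{o(L_n)}$ accounts for the interval $(t_0,1)$.

On $(0,t_0]$ we have $1+\bar u_n\ge1/2+C_1x_n$, so $x_n^2/(1+\bar u_n)\le\max\{2,1/C_1\}\,\omega(x_n)$. Also $N\le2L_n/H(C_1x_n)$ for large $n$. Hence $|Y_I|\le B_0b_{n,I}$ for large $n$, with $B_0\ge1$ depending only on $r$ and $C_1$. The $Y_I$ are centred. The trivial bound and Hoeffding's lemma give
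$$\log\mathbb E\,e^{Y_I}\le\min\{B_0b_{n,I},\,B_0^2b_{n,I}^2/2\}.$$
With $B=B_0^2$, the second moment above is thus at most $e^{(B\delta+o(1))L_n}$.

Take $\varepsilon'>B\delta$. By (8.2) and the Cauchy–Schwarz inequality,
$$\int\varphi_{N,n}\,dQ_n\le1-Q_n(\Omega_n)+e^{(B\delta-\varepsilon'+o(1))L_n/2}\to0.$$
So the power under $P_{n,f_w}$ tends to 0 in $\mathbb P$-probability. Along a subsequence, this convergence and the first relation in (8.1) hold almost surely. Fix a realization $w$ for which both hold. Along that subsequence $N_n(T,f_w)>N$ eventually, and Proposition 1 gives
$$\underline{\mathcal E}(T,f_w)\le\limsup_n\frac{\bar K_n}{(1-\varepsilon)\,\mathbb E\,H(wx_n)}=\frac\rho{1-\varepsilon}.$$
Let $\varepsilon\downarrow B\delta$. $\square$

**Proof of Theorem 4.** Put $g=f-1$. Since $h(x)\le x^2$, dominated convergence gives $H(\theta_ng)\sim\theta_n^2\|g\|_2^2/2$. Since $\omega(x)\le x^2$, Proposition 1 applies, and
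$$N_n(NP,f)\sim\frac{2L_n}{\theta_n^2\|g\|_2^2}.\tag{8.3}$$

Fix $\varepsilon\in(0,\|g\|_2/2)$ and take $i=0$. Choose $l$, $m$ and a real function $\zeta$, constant on the cells and zero on $(0,2^{-l}]$, such that $\|t^{-1/2}\zeta-g\|_2<\varepsilon$. Choose $A\ge1$ with $2^{l/2}/A<\varepsilon$, and $j$ with $2^j\theta_n\in[A,2A)$. Put
$$v_n=2^{-j}t^{-1/2}\lfloor2^j\theta_n\zeta\rfloor=\theta_ng_n.$$
The functions $g_n$ are uniformly bounded, and $\|g_n-g\|_2\le2\varepsilon$. For large $n$, $v_n\in\mathcal U(0,j,l,m,d)$ with a fixed $d$. Its penalty is at most $C+|\log_2(N\theta_n^2)|$.

By Taylor's formula,
$$\Gamma(\theta_ng,v_n)=\frac{\theta_n^2}2\big(\|g\|_2^2-\|g_n-g\|_2^2\big)+O(\theta_n^3).$$
By (5.2), the variance of $\Lambda_N(v_n)$ under $P_{n,f}$ is $O(N\theta_n^2)$. Chebyshev's inequality shows that the power of $S$ tends to 1 for every sequence of sample sizes
$$N\ge\frac{2(1+\varepsilon)L_n}{\theta_n^2(\|g\|_2^2-4\varepsilon^2)}.$$
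Compare this with (8.3) and let $\varepsilon\to0$. $\square$

## References

[1] Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37, 1034–1054.

[2] Ćmiel, B., Inglot, T. and Ledwina, T. (2019). Intermediate efficiency of some weighted goodness-of-fit statistics. arXiv:1906.09143.

[3] Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Sci.* 13, 492–498.

[4] Ditzhaus, M. and Janssen, A. (2017). Detectability of nonparametric signals: higher criticism versus likelihood ratio. arXiv:1709.07264.

[5] Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

[6] Fan, K. (1966). Some matrix inequalities. *Abh. Math. Sem. Univ. Hamburg* 29, 185–196.

[7] Feder, M. and Merhav, N. (2002). Universal composite hypothesis testing: a competitive minimax approach. *IEEE Trans. Inform. Theory* 48, 1504–1517.

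[8] Gastwirth, J. L. (1966). On robust procedures. *J. Amer. Statist. Assoc.* 61, 929–948.

[9] Inglot, T. (2019). Intermediate efficiency of tests under heavy-tailed alternatives. arXiv:1902.06622.

[10] Inglot, T. and Ledwina, T. (1996). Asymptotic optimality of data-driven Neyman's tests for uniformity. *Ann. Statist.* 24, 1982–2019.

[11] Inglot, T., Ledwina, T. and Ćmiel, B. (2019). Intermediate efficiency in nonparametric testing problems with an application to some weighted statistics. *ESAIM Probab. Stat.* 23, 697–738.

[12] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

[13] Janssen, A. (2000). Global power functions of goodness of fit tests. *Ann. Statist.* 28, 239–253.

[14] Kabanov, Yu. M. (1978). The capacity of a channel of the Poisson type. *Theory Probab. Appl.* 23, 143–147.

[15] Kallenberg, W. C. M. (1983). Intermediate efficiency, theory and examples. *Ann. Statist.* 11, 170–182.

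[16] Kassam, S. A. (1981). Robust hypothesis testing for bounded classes of probability densities. *IEEE Trans. Inform. Theory* 27, 242–247.

[17] Ligo, J. G., Moustakides, G. V. and Veeravalli, V. V. (2015). Detecting sparse mixtures: rate of decay of error probability. arXiv:1509.07566.
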